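\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
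\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\xh}{\hat{\mathbf{x}}_{\ell_1}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\eh}{\hat{\mathbf{e}}_{\ell_1}^{t_x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}
\title{Performance Analysis of Thresholded $\ell_1$-Norm Precoding over Gaussian Massive MISO Channels:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Ma, Kammoun, Alouini and Al-Naffouri on the thresholded $\ell_1$-norm precoder. This precoder solves a box-constrained least squares problem with $\ell_1$ and $\ell_2$ penalties, and then switches off the antennas whose entries are weak. The theorem says that the noise-free received signal behaves, in empirical distribution, like a multiple of the intended symbol plus an independent Gaussian variable. We prove it under the original hypotheses: a real i.i.d.\ Gaussian channel, BPSK symbols, proportional growth of the numbers of users and antennas, and either a non-zero penalty or at least as many users as antennas. The original argument requires a new Gaussian min-max theorem built for thresholding. Ours applies the standard convex Gaussian min-max theorem to the unthresholded problem only. Thresholding is handled by an elementary inequality, which rests on the fact that the Jacobian of the optimality conditions is a sum of squares of affine functions along the relevant rank-one changes of the channel.
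\end{abstract}

\begin{IEEEkeywords}
Precoding, antenna selection, Gaussian conditioning, asymptotic analysis.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} a massive multiple-input single-output (MISO) downlink, each active antenna needs a radio frequency chain, and each power amplifier has a limited range. This favors precoders with sparse and bounded entries, which can be obtained from least squares with an $\ell_1$ penalty and a box constraint \cite{glse}. Ma, Kammoun, Alouini and Al-Naffouri \cite{source} proposed to gain further sparsity by setting the small entries of the solution to zero. Their main result \cite[Theorem 7]{source} gives the limiting joint distribution of the symbols and the received signals for this thresholded $\ell_1$-norm precoder over a Gaussian channel. The bit error rate (BER) and a lower bound on the signal-to-noise-and-distortion ratio (SINAD) follow from it.

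The difficulty is that the thresholded vector depends on the channel but no longer solves the optimization problem. The convex Gaussian min-max theorem (cGMT) \cite{gordon,toh} describes the optimizer and its residual. It does not directly describe the product of the channel with a non-linear function of the optimizer.

Two ways around this difficulty have been developed. The proof in \cite{source} establishes a new Gaussian comparison theorem. It applies to vectors that have a fixed number of retained entries, a fixed ratio of discarded to retained energy, and no entry near the threshold. The problem is brought to that form by a perturbation with random signs and a discretization, after which a second auxiliary problem is analyzed. A companion paper \cite{onebit} builds another such theorem for one-bit quantization. Wu, Ma, Liu and Clerckx \cite{wu} use approximate message passing (AMP) to treat a broad class of entry-wise maps, for a related precoder with a positive ridge term and no $\ell_1$ term. They prove that an AMP iteration converges to the optimizer, append one more iteration containing the map, and invoke state evolution \cite{bm}.

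The contribution of this work is a direct proof of \cite[Theorem 7]{source} under the same hypotheses, which are Assumptions \ref{as:1}--\ref{as:3} below. In particular, the ridge term may vanish. Firstly, rotational invariance reduces the theorem to two numbers: the energy of the received vector and its correlation with the symbols. Secondly, we split the received vector into three terms, two of which are determined by the unthresholded problem. Lastly, we show that the third term obeys the same laws of large numbers as a Gaussian vector (Theorem \ref{th:cond}). This last step replaces the new comparison theorem of \cite{source} and the iteration of \cite{wu}, and it needs only a change of variables and the Cauchy--Binet formula. No result of \cite{source,onebit,wu} is used. Apart from textbook facts, the only external input is the standard cGMT.

Several ingredients come from earlier work. The three-term splitting is the one used in the conditioning method for AMP \cite{bolt,bm}. Changing variables through the optimality conditions is a tool of estimator augmentation \cite{zhou} and, for randomized problems, of selective inference \cite{tian}. Closest to Theorem \ref{th:cond} is the work of Bellec \cite{bellec1}, \cite[Section 4]{bellec2} on cross-validation. He shows that the law of a Gaussian design, given the fit, is a Gaussian law weighted by a determinant, and he controls this weight through strong convexity. In the Kac--Rice approach of \cite{ams}, the expectation of such a determinant is estimated asymptotically. What we add is that, in the one direction that matters here, the weight can be removed at the cost of a square root and a factor $\sqrt3$, however weak the convexity. Finally, our use of the cGMT follows the scheme of \cite{mm,source}, and we solve the fixed-point equations by minimizing over random variables, as in \cite{mrsy,bk}.

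Section \ref{sec:model} sets up the model. Section \ref{sec:l1} states what is needed about the $\ell_1$-norm precoder, Section \ref{sec:thr} treats the thresholded precoder, and Section \ref{sec:concl} concludes. The main proofs are in the appendices.

\noindent{\bf Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms. For vectors in either $\R^n$ or $\R^m$, we normalize by the number of antennas $n$:
$$\ip{\ba}{\ba'}:=\frac1n\ba^T\ba',\qquad |\ba|:=\frac{\|\ba\|}{\sqrt n}.$$
The orthogonal projection onto $\ba^\perp$ is $\Pi_\ba$, with $\Pi_{\bf 0}=\bI$. The empirical distribution of the entries of $\bx$ is $\hat\mu(\bx)$, and that of the pairs $(e_i,s_i)$ is $\hat\mu(\be,\bs)$. The quadratic Wasserstein distance is $\cW_2$, the standard Gaussian tail function is $Q$, and $x_+=\max(x,0)$. Convergence in probability is written $\toP$, and $o_P(1)$ stands for a scalar or vector with $|\cdot|\toP0$.

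\section{System model}\label{sec:model}
A base station with $n$ antennas sends $\bx\in\R^n$ to $m$ single-antenna users, who receive $\mathbf y=\bH\bx+\mathbf z$. The noise $\mathbf z$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. The symbol vector $\bs$ is uniform on $\{\pm1\}^m$, and $\bH,\bs,\mathbf z$ are independent. Fix $\rho,P>0$ and $\lambda_1,\lambda_2\ge0$, and put
$$\bb:=\sqrt\rho\,\bs,\qquad \XX:=[-\sqrt P,\sqrt P],\qquad p(x):=\lambda_2x^2+\lambda_1|x|,\qquad \bar p(\bx):=\frac1n\sum_{j=1}^np(x_j).$$
The $\ell_1$-norm precoder is any measurable choice of
\begin{equation}\label{eq:prec}
\xh\in\argmin_{\bx\in\XX^n}\ \cC(\bx),\qquad \cC(\bx):=|\bH\bx-\bb|^2+\bar p(\bx).
\end{equation}
Given a threshold $t_x$, let $\cT(x):=x\,\mathbf 1_{\{|x|\ge t_x\}}$ act entry by entry. The thresholded precoder transmits $\cT(\xh)$, so that the noise-free received vector is
$$\eh:=\bH\,\cT(\xh).$$
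The following hypotheses are those of \cite{source}.
\begin{assumption}\label{as:1}
$n\to\infty$, and $m/n=\delta\in(0,\infty)$ is fixed.
\end{assumption}
\begin{assumption}\label{as:2}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/n)$.
\end{assumption}
\begin{assumption}\label{as:3}
Either $\max(\lambda_1,\lambda_2)>0$, or $\lambda_1=\lambda_2=0$ and $\delta\ge1$.
\end{assumption}

\noindent{\bf Metrics.} When the users scale $\mathbf y=\eh+\mathbf z$ by $\omega>0$, the SINAD lower bound and the BER are
$$\overline{\rm SINAD}_{lb}:=\Big(\frac1m\E_{\bs}\|\omega\eh-\bs\|^2+\omega^2\sigma^2\Big)^{-1},\qquad {\rm BER}:=\frac1m\sum_{i=1}^m\mathbf 1_{\{\sign(\omega y_i)\ne s_i\}}.$$

\section{Antenna selection via $\ell_1$ regularization}\label{sec:l1}
\subsection{The scalar max-min problem and its fixed-point equations}
Let $H\sim\mathcal N(0,1)$. The limits are expressed through the problem
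\begin{equation}\label{eq:scalar}
\max_{\beta\ge0}\inf_{\tau>0}\ \psi(\tau,\beta):=\frac{\beta\tau\delta}2-\frac{\beta^2}4+\frac{\beta\rho}{2\tau}+\E\Big[\min_{x\in\XX}\ \frac\beta{2\tau}x^2-\beta Hx+p(x)\Big]
\end{equation}
and the map
$$\prox(y;t):=\argmin_{x\in\XX}\ \tfrac12(x-y)^2+t|x|=\sign(y)\min\{(|y|-t)_+,\sqrt P\}.$$

\begin{proposition}\label{prop:fp}
Under Assumption \ref{as:3}, problem \eqref{eq:scalar} has a unique solution $(\tau^\star,\beta^\star)$, and $\beta^\star>0$. The inner minimizer at this solution is
$$X:=\prox\Big(\tilde\tau^\star H;\frac{\lambda_1\tilde\tau^\star}{\beta^\star}\Big),\qquad\text{where}\quad \tilde\tau^\star:=\Big(\frac1{\tau^\star}+\frac{2\lambda_2}{\beta^\star}\Big)^{-1},$$
and it satisfies
\begin{equation}\label{eq:fp}
(\tau^\star)^2\delta=\rho+\E[X^2],\qquad \beta^\star=2\tau^\star\delta-2\E[HX].
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:fp}.\end{proof}

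Let $\nu^\star$ be the law of $X$. It has no atom outside $\{0,\pm\sqrt P\}$, and $\E[X^2]>0$. The optimality condition of the inner problem reads
\begin{equation}\label{eq:sub}
p(x)\ge p(X)+\beta^\star(H-X/\tau^\star)(x-X)\qquad\text{for all }x\in\XX.
\end{equation}
In particular, $p'(X)=\beta^\star(H-X/\tau^\star)$ whenever $0<|X|<\sqrt P$.

\subsection{Asymptotic analysis of near-minimizers}
We call a sequence of random vectors $\bx\in\XX^n$ a \emph{near-minimizer} if $\cC(\bx)-\min_{\XX^n}\cC\toP0$. It may depend on randomness other than $(\bH,\bs)$.

\begin{theorem}[Behavior of near-minimizers]\label{th:near}
Under Assumptions \ref{as:1}--\ref{as:3}, let $\bx$ and $\bx'$ be near-minimizers and let $\br=\bb-\bH\bx$. Then:
\begin{enumerate}
\item[(i)] $\cW_2(\hat\mu(\bx),\nu^\star)\toP0$;
\item[(ii)] $|\br|^2\toP(\beta^\star)^2/4$ and $\ip\bb\br\toP\beta^\star\rho/(2\tau^\star)$;
\item[(iii)] $|\bx-\bx'|\toP0$.
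\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:near}.\end{proof}

\section{Antenna selection via thresholding}\label{sec:thr}
\subsection{Motivation}
Let $\bx$ be the optimizer and $\br=\bb-\bH\bx$ its residual. Writing $\cT(\bx)=\gamma_n\bx+\bd$ with $\bd\perp\bx$, we have, when $\br\neq\mathbf 0$,
\begin{equation}\label{eq:split}
\bH\cT(\bx)=\gamma_n(\bb-\br)+\frac{\ip{\br}{\bH\bd}}{|\br|^2}\,\br+\Pi_\br\bH\bd .
\end{equation}
Theorem \ref{th:near} and the optimality conditions take care of the first two terms. These conditions involve the channel only through $\bH\bx$ and $\bH^T\br$, so they put no constraint on the third term. That term is nevertheless not exactly Gaussian, because conditioning on the optimizer introduces a Jacobian. The next result bounds the effect of this Jacobian.

\subsection{Gaussian conditioning at a randomized precoder}
Let $\bxi$ be uniform on $\XX^n$ and independent of $(\bH,\bs)$. For the purposes of the proof only, define
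\begin{equation}\label{eq:rand}
\xt:=\argmin_{\bx\in\XX^n}\ \cC(\bx)+\frac1n|\bx-\bxi|^2 .
\end{equation}
This minimizer is unique. Since $\cC(\xt)\le\min_{\XX^n}\cC+4P/n$, it is a near-minimizer.

\begin{theorem}[Conditioning inequality]\label{th:cond}
Let Assumption \ref{as:2} hold, and fix $m\ge1$, $n\ge2$ and $\bs$. Let $\bu:\XX^n\to\R^n$ be a Borel map with $\|\bu(\bx)\|=1$ and $\bu(\bx)\perp\bx$. Put $\br=\bb-\bH\xt$ and $\bq=\sqrt n\,\Pi_\br\bH\bu(\xt)$. Then, for every Borel set $\mathcal A\subset\R^m$,
$$\Prob[\bq\in\mathcal A]\le\sqrt{3\sup_{\ba\in\R^m}\Prob[\Pi_\ba\bg\in\mathcal A]},\qquad\text{where }\bg\sim\mathcal N(\mathbf 0,\bI_m).$$
\end{theorem}
\begin{proof}See Appendix \ref{app:cond}.\end{proof}

\subsection{Asymptotic performance of the thresholded precoder}
Define
$$\theta^\star:=-\frac{\E[H\cT(X)]}{\tau^\star\delta},\qquad \tilde\alpha^\star:=\sqrt{\E[\cT(X)^2]},\qquad
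\varsigma^\star:=\sqrt{(\tilde\alpha^\star)^2+(\theta^\star)^2(\delta(\tau^\star)^2-\rho)+2(\tilde\alpha^\star)^2\theta^\star}.$$

\begin{theorem}[Limiting distribution of $\eh$]\label{th:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $t_x\in(0,\sqrt P)$. Let $\mu_t^\star$ be the law of
$$\big(\varsigma^\star\overline G-\theta^\star\sqrt\rho\,S,\ S\big),$$
where $\overline G\sim\mathcal N(0,1)$ and $S$ is an independent uniform sign. Then, for every $\epsilon>0$,
$$\Prob\big[\cW_2(\hat\mu(\eh,\bs),\mu_t^\star)\ge\epsilon\big]\to0 .$$
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

This is \cite[Theorem 7]{source}, and $(0,\sqrt P)$ is the range of thresholds considered there (see \cite[Theorem 5]{source}). The conclusion also holds for all other $t_x\ge0$. We check this in Appendix \ref{app:end}, on which nothing else depends.

\begin{corollary}[SINAD lower bound and BER]
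Under the hypotheses of Theorem \ref{th:main}, and with $\omega=-1/(\sqrt\rho\,\theta^\star)>0$,
$$\overline{\rm SINAD}_{lb}\toP\frac{\rho(\theta^\star)^2}{(\varsigma^\star)^2+\sigma^2},\qquad {\rm BER}\toP Q\Big(\frac{-\sqrt\rho\,\theta^\star}{\sqrt{(\varsigma^\star)^2+\sigma^2}}\Big).$$
\end{corollary}
\begin{proof}
Theorem \ref{th:main} gives $\frac1m\|\omega\eh-\bs\|^2\toP(\omega\varsigma^\star)^2$. The left side is at most a constant times $1+\|\bH\|^2$, so it is uniformly integrable by \eqref{eq:op} below. The convergence therefore holds in $L^1$ and is preserved by $\E_\bs$. Given $(\eh,\bs)$, the BER has variance at most $1/m$ and mean $\frac1m\sum_iQ(s_i[\eh]_i/\sigma)$. This mean converges to $\E\,Q((\varsigma^\star\overline G-\theta^\star\sqrt\rho)/\sigma)$, which is the stated limit.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have reproved the limit theorem of \cite{source} for the thresholded $\ell_1$-norm precoder under its original assumptions, without a new comparison theorem or an iterative algorithm. The dependence between the channel and the thresholded vector is controlled by Theorem \ref{th:cond}. That inequality holds in every dimension $n\ge2$ and requires only measurability of the post-processing, so it may also be useful for quantized precoders over Gaussian channels.

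\appendices

\section{Standard tools and application of the cGMT}\label{app:cgmt}
Throughout the appendices we drop the stars from $\tau^\star,\beta^\star,\tilde\tau^\star,\theta^\star,\tilde\alpha^\star$ and $\varsigma^\star$. We use two textbook facts. Empirical distributions of i.i.d.\ samples with a finite second moment converge almost surely in $\cW_2$; this follows from the law of large numbers and \cite[Theorem 6.9]{villani}. Also, by \cite[Theorem II.13]{ds},
\begin{equation}\label{eq:op}
\Prob[\|\bH\|>1+\sqrt\delta+t]\le e^{-nt^2/2},\qquad t\ge0 .
\end{equation}

\noindent{\bf The cGMT} \cite[Theorem 3]{toh}. Let $\mathbf G\in\R^{m\times n}$, $\bg\in\R^m$ and $\bh\in\R^n$ have independent standard Gaussian entries. Let $\cK\subset\R^n$ and $\mathcal U\subset\R^m$ be compact, and let $F$ be continuous. The primary and auxiliary optimization (PO and AO) values are
$$\Phi=\min_{\bx\in\cK}\max_{\bu\in\mathcal U}\ \bu^T\mathbf G\bx+F(\bx,\bu),\qquad
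\phi=\min_{\bx\in\cK}\max_{\bu\in\mathcal U}\ \|\bx\|\bg^T\bu-\|\bu\|\bh^T\bx+F(\bx,\bu).$$
Then $\Prob[\Phi<c]\le2\Prob[\phi\le c]$ for all $c\in\R$. If both sets are convex and $F$ is convex-concave, then also $\Prob[\Phi>c]\le2\Prob[\phi\ge c]$.

\noindent{\bf Formulation of the PO and the AO.} For a fixed $\kappa\in\R$, define
\begin{align*}
\cC_\kappa(\bx)&:=|\bH\bx-(1+\kappa)\bb|^2+\bar p(\bx),\\
\cL_\kappa(\bx)&:=\Big(\big|\,|\bx|\,\bg-(1+\kappa)\bb\,\big|-\ip\bh\bx\Big)_+^2+\bar p(\bx).
\end{align*}
Write $|\ba|^2=\max_\bu2\ip\bu\ba-|\bu|^2$ in $\cC_\kappa$, restrict $\bu$ to a ball, and apply the cGMT conditionally on $\bs$. For each realization, the PO and AO values equal $\min_\cK\cC_\kappa$ and $\min_\cK\cL_\kappa$ once the ball is large enough. By dominated convergence, the two probability inequalities hold for these minima. Hence, for a constant $c$ and deterministic compact sets $\cK\subset\XX^n$,
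\begin{align}
\min_\cK\cL_\kappa\ge c-o_P(1)\quad&\Longrightarrow\quad\min_\cK\cC_\kappa\ge c-o_P(1),\label{eq:low}\\
\min_{\XX^n}\cL_0\le c+o_P(1)\quad&\Longrightarrow\quad\min_{\XX^n}\cC\le c+o_P(1).\label{eq:up}
\end{align}

\section{Study of the scalar problem: proof of Proposition \ref{prop:fp}}\label{app:fp}
For a random variable $Y$ that is a function of $H$ with values in $\XX$, put
$$A(Y):=\sqrt{\delta(\rho+\E[Y^2])}-\E[HY].$$
These variables form a weakly compact convex subset of $L^2$. The functional $A(Y)_+^2+\E\,p(Y)$ is convex and continuous, so it has a minimizer $X$ in this set.

We claim that $A(X)>0$. If $\delta\ge1$, this follows from the Cauchy--Schwarz inequality. Otherwise $\max(\lambda_1,\lambda_2)>0$. If we had $A(X)\le0$, then $X\ne0$ and the minimum would be $\E\,p(X)>0$. By convexity, the value at $(1-\epsilon)X$ would be at most $\epsilon^2\delta\rho+(1-\epsilon)\E\,p(X)$, which is smaller for small $\epsilon>0$. This proves the claim.

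Set $\beta:=2A(X)$ and $\tau:=\sqrt{(\rho+\E[X^2])/\delta}$, so that \eqref{eq:fp} holds. The convex functionals $A(Y)_+^2$ and $\E[\frac\beta{2\tau}Y^2-\beta HY]$ have the same gradient $\beta(X/\tau-H)$ at $X$. Hence $X$ also minimizes $\E[\frac\beta{2\tau}Y^2-\beta HY+p(Y)]$. This problem is solved pointwise, and completing the square gives $X=\prox(\tilde\tau H;\lambda_1\tilde\tau/\beta)$.

The inner minimizer in \eqref{eq:scalar} is unique, so the envelope theorem and \eqref{eq:fp} give, at $(\tau,\beta)$,
$$\partial_\tau\psi=\frac\beta{2\tau^2}\big(\tau^2\delta-\rho-\E[X^2]\big)=0,\qquad
\partial_\beta\psi=\frac{\tau^2\delta+\rho+\E[X^2]}{2\tau}-\E[HX]-\frac\beta2=0.$$
The function $\psi(\tau,\cdot)$ is strictly concave. The function $\psi(\cdot,\beta)$ is strictly convex, because $x^2/\tau$ is jointly convex and $\beta\rho>0$. Thus $(\tau,\beta)$ is a strict saddle point, and so it is the unique solution of \eqref{eq:scalar}.\qed

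\section{Study of near-minimizers via the AO: proof of Theorem \ref{th:near}}\label{app:near}
\noindent\underline{Step 1: Bounds on the AO cost.} Let $\xb:=\prox(\tilde\tau\bh;\lambda_1\tilde\tau/\beta)$, so that the pairs $(h_j,\overline x_j)$ are i.i.d.\ copies of $(H,X)$. Put $\psi^\star:=\beta^2/4+\E\,p(X)$. In this step, all $o_P(1)$ terms are uniform over $\bx\in\XX^n$.

We have $|\bb|^2=\delta\rho$, $|\bg|^2\toP\delta$, $\ip\bg\bb\toP0$ and $|\xb|^2+\rho\toP\tau^2\delta$. Therefore
$$\big|\,|\bx|\,\bg-(1+\kappa)\bb\,\big|=\frac{N_\kappa(\bx)}\tau+o_P(1),\qquad N_\kappa(\bx):=\sqrt{(|\xb|^2+\rho)(|\bx|^2+(1+\kappa)^2\rho)}.$$
In particular, $\cL_0(\xb)\toP(\tau\delta-\E[HX])^2+\E\,p(X)=\psi^\star$.

For a lower bound, use $y_+^2\ge\beta y-\beta^2/4$ and apply \eqref{eq:sub} to each coordinate:
\begin{align}
\cL_\kappa(\bx)&\ge\frac\beta\tau N_\kappa(\bx)-\beta\ip\bh\bx-\frac{\beta^2}4+\bar p(\xb)+\beta\ip{\bh-\xb/\tau}{\bx-\xb}-o_P(1)\nonumber\\
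&=\psi^\star+\frac\beta\tau\Big[N_\kappa(\bx)-\ip\xb\bx-\rho\Big]-o_P(1).\label{eq:ao}
\end{align}
The second line uses the law of large numbers and the following consequence of \eqref{eq:fp}:
\begin{equation}\label{eq:id}
\E[(H-X/\tau)X]=\frac\rho\tau-\frac\beta2 .
\end{equation}
By the Cauchy--Schwarz inequality in $\R^{n+1}$, the bracket in \eqref{eq:ao} is at least $\kappa\rho$. So \eqref{eq:low} and \eqref{eq:up} yield
\begin{equation}\label{eq:val}
\min_{\XX^n}\cC\toP\psi^\star,\qquad \min_{\XX^n}\cC_\kappa\ge\psi^\star+\frac{\kappa\beta\rho}\tau-o_P(1).
\end{equation}
For $\kappa=0$ we can say more. Since $N_0(\bx)\le P+\rho$ and
$$N_0(\bx)^2-(\ip\xb\bx+\rho)^2=|\xb|^2|\bx|^2-\ip\xb\bx^2+\rho|\bx-\xb|^2\ge\rho|\bx-\xb|^2,$$
the bracket is at least $\rho|\bx-\xb|^2/(2P+2\rho)$. Thus, for a constant $c_0>0$,
\begin{equation}\label{eq:growth}
\cL_0(\bx)\ge\psi^\star+c_0|\bx-\xb|^2-o_P(1).
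\end{equation}

\noindent\underline{Step 2: From the AO to the PO.}
(i) Let $\cK:=\{\bx\in\XX^n:\cW_2(\hat\mu(\bx),\nu^\star)\ge\epsilon\}$. On $\cK$ we have
$$|\bx-\xb|\ge\cW_2(\hat\mu(\bx),\hat\mu(\xb))\ge\epsilon-\cW_2(\hat\mu(\xb),\nu^\star)=\epsilon-o_P(1).$$
By \eqref{eq:growth} and \eqref{eq:low}, $\min_\cK\cC\ge\psi^\star+c_0\epsilon^2-o_P(1)$. The cost of a near-minimizer tends to $\psi^\star$ by \eqref{eq:val}, so it lies outside $\cK$ with probability tending to one.

(ii) By (i), $|\br|^2=\cC(\bx)-\bar p(\bx)\toP\beta^2/4$. Next, $\cC_\kappa(\bx)=\cC(\bx)+2\kappa\ip\bb\br+\kappa^2\delta\rho$, so \eqref{eq:val} gives
$$\kappa\Big(2\ip\bb\br-\frac{\beta\rho}\tau\Big)\ge-\kappa^2\delta\rho-o_P(1).$$
Taking $\kappa$ arbitrarily small, with either sign, proves the second limit.

(iii) By convexity, $(\bx+\bx')/2$ is also a near-minimizer. By (i), the three squared norms on the right side of
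$$|\bx-\bx'|^2=2|\bx|^2+2|\bx'|^2-4|(\bx+\bx')/2|^2$$
all converge to $\E[X^2]$.\qed

\section{Study of the randomized precoder: proof of Theorem \ref{th:cond}}\label{app:cond}
\noindent\underline{Step 1: Change of variables.} Put $\lambda:=\lambda_2+1/n$, and let $\eta(\bw):=\prox(\bw;\lambda_1/2)$ entry by entry. We have $\bx=\eta(\bw)$ exactly when $\bw-\bx$ is a subgradient at $\bx$ of the function equal to $\frac{\lambda_1}2\|\cdot\|_1$ on $\XX^n$ and to $+\infty$ elsewhere. Hence $\bx$ solves \eqref{eq:rand} if and only if $\bx=\eta(\bw)$ for some $\bw$ with
\begin{equation}\label{eq:kkt}
\Psi_\bH(\bw):=\bH^T(\bH\eta(\bw)-\bb)+\lambda\eta(\bw)+\bw-\eta(\bw)=\bxi/n .
\end{equation}
For every $\bxi\in\R^n$, problem \eqref{eq:rand} has exactly one solution, and \eqref{eq:kkt} then determines $\bw$. So $\Psi_\bH$ is a bijection of $\R^n$.

This bijection is affine on each of finitely many products of intervals. Let $\cI:=\{j:0<|\eta(w_j)|<\sqrt P\}$, and let $\mathbf D$ be the diagonal projection onto these coordinates. Almost everywhere, the derivative of $\Psi_\bH$ is $(\bH^T\bH+\lambda\bI)\mathbf D+\bI-\mathbf D$. This matrix is block triangular, with determinant
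$$J:=\det(\bH_\cI^T\bH_\cI+\lambda\bI)>0,$$
where $\bH_\cI$ consists of the columns indexed by $\cI$, and $J=1$ if $\cI$ is empty. Let $f$ be the density of $\bxi/n$. Given $\bH$, the solution $\bw$ of \eqref{eq:kkt} has density $f(\Psi_\bH(\bw))J$. By Tonelli's theorem,
\begin{equation}\label{eq:dens}
\Prob[\bq\in\mathcal A]=\int_{\R^n}\E\big[\mathbf 1_{\{\bq\in\mathcal A\}}\,f(\Psi_\bH(\bw))\,J\big]\,d\bw,\qquad
1=\int_{\R^n}\E\big[f(\Psi_\bH(\bw))\,J\big]\,d\bw .
\end{equation}
Inside these integrals, $\bx=\eta(\bw)$, $\bu=\bu(\bx)$ and $\cI$ are deterministic. The matrix $\bH$ has its original Gaussian law, $\br=\bb-\bH\bx$, and $\bq=\sqrt n\,\Pi_\br\bH\bu$.

\noindent\underline{Step 2: Conditioning.} Fix $\bw$. The standard Gaussian vector $\sqrt n\,\bH\bu$ is independent of $\bH(\bI-\bu\bu^T)$, and the latter matrix determines $\br$ because $\bu\perp\bx$. Let $\cF$ be the $\sigma$-field generated by $\bH(\bI-\bu\bu^T)$ and $(\bI-\Pi_\br)\bH\bu$. Given $\cF$, the vector $\bq$ is standard Gaussian on $\br^\perp$, and
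\begin{equation}\label{eq:rank}
\bH=\bH_0+\frac1{\sqrt n}\,\bq\bu^T
\end{equation}
with an $\cF$-measurable matrix $\bH_0$. Since $\bq\perp\br$, we have $\bH^T\br=\bH_0^T\br$. Therefore $\Psi_\bH(\bw)$ is $\cF$-measurable.

\noindent\underline{Step 3: Removing the Jacobian.} By the Cauchy--Binet formula, $J=\sum_kM_k^2$, where the $M_k$ are the maximal minors of the matrix obtained by stacking $\bH_\cI$ on $\sqrt\lambda\,\bI$. The vector $\bq$ enters this matrix only through the rank-one term in \eqref{eq:rank}. Since $\det(\mathbf B+\ba\mathbf c^T)=\det\mathbf B+\mathbf c^T\operatorname{adj}(\mathbf B)\,\ba$, each $M_k$ is affine in $\bq$, and hence Gaussian given $\cF$. Every Gaussian variable $M$, centered or not, satisfies $\E[M^4]\le3(\E[M^2])^2$. Minkowski's inequality now gives
$$\E[J^2\,|\,\cF]^{1/2}\le\sum_k\E[M_k^4\,|\,\cF]^{1/2}\le\sqrt3\sum_k\E[M_k^2\,|\,\cF]=\sqrt3\,\E[J\,|\,\cF].$$
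Let $\pi_0:=\sup_\ba\Prob[\Pi_\ba\bg\in\mathcal A]$. By the Cauchy--Schwarz inequality,
$$\E[\mathbf 1_{\{\bq\in\mathcal A\}}J\,|\,\cF]\le\sqrt{3\pi_0}\ \E[J\,|\,\cF].$$
Multiply by the $\cF$-measurable factor $f(\Psi_\bH(\bw))$, take expectations and integrate over $\bw$. By \eqref{eq:dens}, the result is $\Prob[\bq\in\mathcal A]\le\sqrt{3\pi_0}$.\qed

\section{Study of the thresholded precoder: proof of Theorem \ref{th:main}}\label{app:main}
\noindent{\bf Organization of the proof.} We replace $\xh$ by $\xt$, evaluate the terms of \eqref{eq:split}, and finish by rotational invariance. Two observations are used throughout. First, $\cW_2(\hat\mu(\be,\bs),\hat\mu(\be',\bs))\le|\be-\be'|/\sqrt\delta$, so an $o_P(1)$ change of the received vector does not affect the conclusion. Second, $\nu^\star$ has no atom at $\pm t_x$. Theorem \ref{th:near}(i) therefore gives
\begin{equation}\label{eq:lln}
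\frac1n\sum_{j=1}^n\varphi(\tilde x_j)\toP\E\,\varphi(X)
\end{equation}
for every bounded function $\varphi$ on $\XX$ that is continuous outside $\{\pm t_x\}$.

\noindent\underline{Step 1: Reduction to the randomized precoder.} For $x,x'\in\XX$ and $\epsilon>0$,
$$|\cT(x)-\cT(x')|^2\le\Big(1+\frac P{\epsilon^2}\Big)|x-x'|^2+P\,\mathbf 1_{\{||x|-t_x|\le\epsilon\}}.$$
Indeed, if $|x|$ and $|x'|$ are on the same side of the threshold, the left side is at most $|x-x'|^2$. Otherwise it is at most $P$, and $||x|-t_x|\le|x-x'|$. Average this bound over the entries of $\xh$ and $\xt$, apply Theorem \ref{th:near}(i) and (iii), and let $\epsilon\to0$. This gives $|\cT(\xh)-\cT(\xt)|\toP0$. By \eqref{eq:op}, it suffices to prove the theorem for $\be:=\bH\cT(\xt)$.

\noindent\underline{Step 2: The first two terms of \eqref{eq:split}.} Write $\bx=\xt$, $\br=\bb-\bH\bx$ and $\bv=\cT(\bx)$. Write also $V=\cT(X)$ and $\alpha^2=\E[X^2]=\tau^2\delta-\rho$, and note that $\E[VX]=\E[V^2]=\tilde\alpha^2$. Let $\gamma_n:=\ip\bv\bx/|\bx|^2$, with $\gamma_n=0$ if $\bx=\mathbf 0$, and let $\bd:=\bv-\gamma_n\bx$. By \eqref{eq:lln},
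\begin{equation}\label{eq:gam}
\gamma_n\toP\gamma:=\tilde\alpha^2/\alpha^2,\qquad|\bd|^2\toP\tilde\alpha^2-\gamma^2\alpha^2 .
\end{equation}
By Theorem \ref{th:near}(ii) and \eqref{eq:id},
$$\ip\br{\bH\bx}=\ip\br\bb-|\br|^2\toP\frac\beta2\,\E[(H-X/\tau)X].$$
The vector $\bx-\bv$ is supported on coordinates with $0<|x_j|<\sqrt P$. At these coordinates, optimality in \eqref{eq:rand} gives $[\bH^T\br]_j=\frac12p'(x_j)+(x_j-\xi_j)/n$. Apply \eqref{eq:lln} to
$$\varphi(x)=p'(x)(x-\cT(x))=(2\lambda_2x^2+\lambda_1|x|)\mathbf 1_{\{|x|<t_x\}},$$
and use the formula for $p'(X)$ stated after \eqref{eq:sub}. We obtain
$$\ip\br{\bH(\bx-\bv)}\toP\frac\beta2\,\E[(H-X/\tau)(X-V)].$$
Combining the last two limits with $\E[X(V-\gamma X)]=0$, $\E[HV]=-\theta\tau\delta$ and \eqref{eq:fp}, we get
\begin{equation}\label{eq:coef}
\frac{\ip\br{\bH\bd}}{|\br|^2}\toP\frac2\beta\,\E[H(V-\gamma X)]=\gamma-\frac{2\tau\delta}\beta(\theta+\gamma).
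\end{equation}

\noindent\underline{Step 3: The third term of \eqref{eq:split}.} The vector $\bd$ is a Borel function of $\bx$ and is orthogonal to it. Apply Theorem \ref{th:cond}, given $\bs$, with $\bu=\bd/\|\bd\|$; when $\bd=\mathbf 0$, take any Borel choice of a unit vector in $\bx^\perp$. Then $\Pi_\br\bH\bd=|\bd|\,\bq$. For every $\ba$, the variable $\|\Pi_\ba\bg\|^2$ is chi-square with $m-1$ or $m$ degrees of freedom, and $\ip{\Pi_\ba\bg}\bb$ is centered with variance at most $\delta\rho/n$. Chebyshev's inequality and Theorem \ref{th:cond} thus give
\begin{equation}\label{eq:q}
|\bq|^2\toP\delta,\qquad\ip\bq\bb\toP0 .
\end{equation}

\noindent\underline{Step 4: Energy and correlation of the received vector.} Substituting \eqref{eq:gam} and \eqref{eq:coef} into \eqref{eq:split} yields
$$\be=-\theta\bb+(\theta+\gamma)\bk+|\bd|\,\bq+o_P(1),\qquad\text{where }\bk:=\bb-\frac{2\tau\delta}\beta\br .$$
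By Theorem \ref{th:near}(ii), $\ip\bk\bb\toP0$ and $|\bk|^2\toP\tau^2\delta^2-\delta\rho=\delta\alpha^2$. Since $\bq\perp\br$, we also have $\ip\bq\bk=\ip\bq\bb\toP0$. So $\bb$, $\bk$ and $\bq$ are asymptotically orthogonal, and \eqref{eq:gam} and \eqref{eq:q} give
\begin{equation}\label{eq:two}
\be=-\theta\bb+\Pi_\bs\be+o_P(1),\qquad
|\Pi_\bs\be|^2\toP\delta\big[(\theta+\gamma)^2\alpha^2+\tilde\alpha^2-\gamma^2\alpha^2\big]=\delta\varsigma^2 .
\end{equation}

\noindent\underline{Step 5: Rotational invariance.} Condition on $\bs$, and let $\mathbf O$ be an orthogonal matrix with $\mathbf O\bs=\bs$. Replacing $\bH$ by $\mathbf O\bH$ preserves the law of $(\bH,\bxi)$ and the objective in \eqref{eq:rand}. It therefore leaves $\xt$ unchanged and turns $\be$ into $\mathbf O\be$. Hence the law of $\Pi_\bs\be$ is invariant under the orthogonal group of $\bs^\perp$. With an independent $\bg\sim\mathcal N(\mathbf 0,\bI_m)$, the pair $(\Pi_\bs\be,\bs)$ thus has the same law as $(\be',\bs)$, where
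$$\be':=\frac{|\Pi_\bs\be|}{|\Pi_\bs\bg|}\,\Pi_\bs\bg=\varsigma\bg+o_P(1).$$
The last equality uses \eqref{eq:two}, $|\bg|^2\toP\delta$ and $|\bg-\Pi_\bs\bg|\toP0$. By the first part of \eqref{eq:two}, it remains to see that $\cW_2(\hat\mu(\varsigma\bg-\theta\bb,\bs),\mu_t^\star)\toP0$. This holds because the pairs $(\varsigma g_i-\theta\sqrt\rho\,s_i,s_i)$ are i.i.d.\ with law $\mu_t^\star$.\qed

\section{Thresholds outside the original range}\label{app:end}
If $t_x>\sqrt P$, then $\eh=\mathbf 0$ and $\theta=\varsigma=0$. If $t_x=0$, then $\cT$ is the identity and Appendix \ref{app:main} applies, with Step 1 following directly from Theorem \ref{th:near}(iii). The case $t_x=\sqrt P$ needs an argument, because $\nu^\star$ has atoms at $\pm\sqrt P$.

Put $h_0:=\sqrt P/\tilde\tau+\lambda_1/\beta$, so that $|X|=\sqrt P$ exactly when $|H|\ge h_0$. We first show that $\xh$ has at least $(2Q(h_0)-o_P(1))n$ entries of magnitude $\sqrt P$. Since $p'(\sqrt P)=\beta(h_0-\sqrt P/\tau)$, inequality \eqref{eq:sub} remains true when $\beta(|H|-h_0)_+|x-X|$ is added to its right side. Fix small $\zeta,\epsilon>0$ and put $\ell:=2Q(h_0+\zeta)-\zeta$. Let $\cK$ be the compact set of $\bx\in\XX^n$ with at most $\ell n$ entries of magnitude greater than $(1-\epsilon)\sqrt P$. For each $\bx\in\cK$, at least $(\zeta-o_P(1))n$ indices satisfy both $|h_j|\ge h_0+\zeta$ and $|x_j-\overline x_j|\ge\epsilon\sqrt P$. Keeping the added term in \eqref{eq:ao} and applying \eqref{eq:low}, we get
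\begin{equation}\label{eq:sat}
\min_\cK\cC\ge\psi^\star+\beta\zeta^2\sqrt P\,\epsilon-o_P(1).
\end{equation}
Suppose that $\xh$ has at most $\ell n$ entries of magnitude $\sqrt P$. Multiplying its other entries by $1-\epsilon$ gives a point of $\cK$. The cost of this point is a quadratic polynomial in $\epsilon<1$. Its derivative vanishes at $0$, because small negative values of $\epsilon$ are also feasible. The cost is therefore at most $\min_{\XX^n}\cC+(\|\bH\|^2+\lambda_2)P\epsilon^2$. For small enough $\epsilon$, \eqref{eq:op}, \eqref{eq:val} and \eqref{eq:sat} show that this situation has vanishing probability. Letting $\zeta\to0$ proves the claim.

Write $\cT_t$ for thresholding at level $t$. The claim and Theorem \ref{th:near}(i) give, for $0<t<\sqrt P$,
$$|\cT_t(\xh)-\cT_{\sqrt P}(\xh)|^2\le P\,\Prob[t\le|X|<\sqrt P]+o_P(1).$$
Apply Theorem \ref{th:main} at level $t$, use \eqref{eq:op}, and let $t\uparrow\sqrt P$. Since $\theta$ and $\tilde\alpha$ are left-continuous in the threshold, the conclusion holds at $t_x=\sqrt P$.\qed

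\end{document}
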